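\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ds}{\mathcal{D}^*}
\newcommand{\LT}{L_{\mathrm{Total}}}
\newcommand{\LB}{L_{\mathrm{Batch}}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}

\title{Bounding the Error of Contrastive Influence Functions\\ via Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions predict how a model changes when training data are removed. For contrastive learning, Hu et al.\ introduced the Extended Influence Function for Contrastive Loss (ECIF) and bounded its error relative to retraining. Their proof passes through a Newton step and controls a Taylor remainder by Lipschitz continuity of the Hessian. We show that neither is needed. Retraining and ECIF each move the parameters by a bounded amount, and the sum of these two bounds is exactly the second term of the original estimate. This proves the theorem in a few lines, under fewer hypotheses and with its first term deleted. Completing a square then gives the optimal constant. We retain two premises that the original proof uses without listing them as assumptions, and we show by explicit contrastive models that the statement is false if either is omitted.
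\end{abstract}

\section{Introduction}
Contrastive models such as CLIP \citep{radford2021} learn from large collections of text-image pairs, some of which are mismatched. To judge a suspect set of pairs $\Ds$, one would like to know the parameters $\hth(-\Ds)$ that training would produce once its contribution is taken out of the loss. The ECIF method of \citet{hu2024} estimates them by a closed-form edit $\theta_{if}(-\Ds)$ of the trained parameters $\hth$. The guarantee for this edit is the theorem in their Appendix~D:
\begin{equation}\label{eq:target}
\bigl\|\hth(-\Ds)-\theta_{if}(-\Ds)\bigr\|
\le \frac{C'_H C_H^-|\Ds|^2 {C'_L}^2}{2(\sigma'_{\min}+\delta)^3}
+\left|\frac{2\delta+\sigma_{\min}+\sigma'_{\min}}{(\delta+\sigma'_{\min})(\delta+\sigma_{\min})}\right| C'_L|\Ds|.
\end{equation}
Here $\delta$ is the regularization weight, $\sigma_{\min}$ and $\sigma'_{\min}$ measure curvature before and after removal, $C'_L$ bounds the gradient of one pair, and $C'_H,C_H^-$ are Lipschitz constants of Hessians.

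The original proof has three parts. (i) It introduces a Newton iterate and bounds the gradient there by an integral Taylor remainder. (ii) It converts this gradient bound into a distance using strong convexity. (iii) It compares the Newton iterate with the ECIF edit through two inverse Hessians.

Our observation is that the inequality in (ii) can be applied at $\hth$ itself, where the gradient is known exactly. The Newton iterate then has no role. We make the following contributions.
\begin{itemize}
\item We prove \eqref{eq:target}, without its first term, from the Cauchy--Schwarz and triangle inequalities (Theorem~\ref{thm:main}). No Lipschitz condition is used.
\item We improve the remaining term to its best possible value (Proposition~\ref{prop:sharp}).
\item We show that the two premises we take from the original proof cannot be dropped (Appendix~\ref{app:examples}). We also give substitutes for the case where the curvature is known only at $\hth$ (Proposition~\ref{prop:local}).
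\end{itemize}

\section{Related Work}
\noindent{\bf Influence Function.}
Influence functions come from robust statistics and were popularized in machine learning by \citet{koh2017}. \citet{koh2019} analyzed the removal of groups by inserting the one-step Newton approximation of \citet{pregibon1981} between the estimate and the retrained model. \citet{chen2022} used the same decomposition for graph models, obtaining a two-term bound of the same shape as \eqref{eq:target}, and \citet{hu2024} used it for the contrastive loss. \citet{rubinstein2025} analyze the Newton step under local conditions and obtain nearly tight rates for logistic regression with Gaussian features. Their estimates are finer than \eqref{eq:target} and require control of how the Hessian varies. We know of no earlier proof of \eqref{eq:target} that avoids the Newton step.

\medskip\noindent{\bf Stability of Regularized Minimizers.}
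The tools we use are classical. That a strongly convex minimizer moves little under perturbation underlies algorithmic stability \citep{bousquet2002} and private empirical risk minimization \citep{chaudhuri2011}, and Step~1 of our proof is that argument. \citet{okumura2015} showed that the retrained parameters lie in an explicit ball determined by a gradient. Proposition~\ref{prop:sharp} uses their ball, together with the observation that it contains the influence estimate as well. Our contribution is to show that these facts already imply the ECIF theorem, and to settle its constant and the need for its premises.

\section{Preliminaries}
\noindent{\bf Contrastive Loss.}
Parameters range over $\mathbb{R}^d$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. A batch of $N$ pairs has text embeddings $u_i$, image embeddings $v_j$ and similarities $S_{ij}=\langle u_i,v_j\rangle/(\tau\|u_i\|\|v_j\|)$. The embeddings and the trainable temperature $\tau$ depend on $\theta$. With $R_i=\sum_j e^{S_{ij}}$ and $C_i=\sum_j e^{S_{ji}}$, put
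\[
\ell_i=-\log\frac{e^{S_{ii}}}{R_i}-\log\frac{e^{S_{ii}}}{C_i},\qquad
\LB=\sum_{i=1}^N\ell_i,\qquad
\LT=\sum_{\mathcal{B}}\LB+\frac{\delta}{2}\|\theta\|^2,
\]
where $\mathcal{B}$ is the set of batches and $\delta>0$. The trained model $\hth$ minimizes $\LT$.

\medskip\noindent{\bf Influence Functions.}
Suppose $\Ds$ occupies a nonempty set $E$ of positions in a batch. \citet{hu2024} measure its roles as positive and as negative samples in that batch by
\[
\Pos=\sum_{n\in E}\ell_n,\qquad
\Neg=\sum_{k\notin E}\left(\frac{R_k}{\sum_{n\in E}e^{S_{kn}}}+\frac{C_k}{\sum_{n\in E}e^{S_{nk}}}\right).
\]
Let $L'(\Ds;\theta)$ be the sum of $\Pos+\Neg$ over the batches that meet $\Ds$, and write $L'(z;\theta)$ when $\Ds$ is a single pair $z$. As in their theorem, the retrained model $\hth(-\Ds)$ is the minimizer of the surrogate loss
\[
L^-(\theta)=\LT(\theta)-L'(\Ds;\theta).
\]
The ECIF edit subtracts the positive and negative influence functions from $\hth$, which amounts to
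\[
\theta_{if}(-\Ds)=\hth+H^{-1}g,\qquad g=\nabla L'(\Ds;\hth),\qquad H=\nabla^2\LT(\hth).
\]
We denote the two displacements and the error by
\[
\Delta=\hth(-\Ds)-\hth,\qquad \Delta_{if}=H^{-1}g,\qquad \Err=\|\Delta-\Delta_{if}\|.
\]
Thus $\Err$ is the left side of \eqref{eq:target}.

\section{Approximation Error Bound}
In this section we state the hypotheses, prove \eqref{eq:target}, and then sharpen it.

\subsection{Assumptions}
The assumptions listed by \citet{hu2024} are the following. We group them so that only the first is needed in our proof.

\begin{assumption}\label{as:convex}
Every $\LB$ is convex and twice differentiable in $\theta$, and $L'$ is differentiable.
\end{assumption}

\begin{assumption}\label{as:lip}
Every $\LB$ has a $C_H$-Lipschitz Hessian. For each $z\in\Ds$, the function $L'(z;\cdot)$ is convex and has a $C'_H$-Lipschitz Hessian.
\end{assumption}

\begin{definition}
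Let $C_H^-=|\mathcal{B}|C_H+|\Ds|C'_H$, and let $C'_L=\max_z\|\nabla L'(z;\hth)\|$, the maximum being over all training pairs. Let $\sigma_{\min}$ and $\sigma'_{\min}$ be the smallest singular values of $H-\delta I$ and $\nabla^2L^-(\hth)-\delta I$.\footnote{The regularizer is left out of both quantities, as in the original proof, which adds $\delta I$ to these Hessians. The notation of the original definition would also allow it to be counted in. Under that reading Assumption~\ref{as:premises}(a) would fail at $\hth$ in every instance, and Appendix~\ref{app:a} would still refute \eqref{eq:target}, whose right side only decreases.} We abbreviate
\[
a=\sigma'_{\min}+\delta,\qquad b=\sigma_{\min}+\delta .
\]
\end{definition}

The original proof relies on two further premises. It asserts the first at the start of its Step~1, and it uses the second in the last inequality of each of its two steps.

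\begin{assumption}\label{as:premises}
(a) $L^-$ is $a$-strongly convex, that is,
\[
\langle\nabla L^-(\theta_1)-\nabla L^-(\theta_2),\theta_1-\theta_2\rangle\ge a\|\theta_1-\theta_2\|^2\quad\text{for all }\theta_1,\theta_2 .
\]
(b) $\|g\|\le C'_L|\Ds|$.
\end{assumption}

Part (b) is automatic when $L'(\Ds;\cdot)=\sum_{z\in\Ds}L'(z;\cdot)$, for instance when no two removed pairs share a batch. In general both parts have to be read as hypotheses of the original theorem. Appendices~\ref{app:a} and~\ref{app:b} show that \eqref{eq:target} can fail when either one is omitted and everything else is kept.

\subsection{The Bound}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:premises},
\[
\bigl\|\hth(-\Ds)-\theta_{if}(-\Ds)\bigr\|
\le\frac{2\delta+\sigma_{\min}+\sigma'_{\min}}{(\delta+\sigma'_{\min})(\delta+\sigma_{\min})}\,C'_L|\Ds| .
\]
In particular, \eqref{eq:target} holds for all $C_H,C'_H\ge0$.
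\end{theorem}

\begin{proof}
{\bf Step 1.} Since $\nabla\LT(\hth)=0$, the gradient of $L^-$ equals $-g$ at $\hth$. It vanishes at $\hth+\Delta$. Strong convexity between these two points gives
\begin{equation}\label{eq:one}
a\|\Delta\|^2\le\langle g,\Delta\rangle .
\end{equation}
{\bf Step 2.} The batch losses are convex, so $H-\delta I$ is positive semidefinite and hence $H\succeq bI$. As $H\Delta_{if}=g$,
\begin{equation}\label{eq:two}
b\|\Delta_{if}\|^2\le\langle g,\Delta_{if}\rangle .
\end{equation}
By Cauchy--Schwarz, $\|\Delta\|\le\|g\|/a$ and $\|\Delta_{if}\|\le\|g\|/b$. Therefore
\[
\Err\le\|\Delta\|+\|\Delta_{if}\|\le\Bigl(\frac1a+\frac1b\Bigr)\|g\|\le\frac{a+b}{ab}\,C'_L|\Ds|. \qedhere
\]
\end{proof}

This completes the proof of the original theorem. It does not depend on anything that follows.

\subsection{The Optimal Constant}
Inequalities \eqref{eq:one} and \eqref{eq:two} also constrain the directions of the two displacements. For $c>0$, completing the square shows that
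\begin{equation}\label{eq:ball}
c\|w\|^2\le\langle g,w\rangle\quad\Longleftrightarrow\quad\Bigl\|w-\frac{g}{2c}\Bigr\|\le\frac{\|g\|}{2c}.
\end{equation}

\begin{proposition}\label{prop:sharp}
Under Assumptions~\ref{as:convex} and~\ref{as:premises}(a),
\[
\Err\le\frac{\|g\|}{\delta+\min(\sigma_{\min},\sigma'_{\min})}.
\]
\end{proposition}
\begin{proof}
Take $c=\min(a,b)$. By \eqref{eq:one} and \eqref{eq:two}, both $\Delta$ and $\Delta_{if}$ lie in the ball \eqref{eq:ball}, whose diameter is $\|g\|/c$.
\end{proof}

For any prescribed $\delta>0$, $\|g\|>0$ and $0<\sigma'_{\min}<\sigma_{\min}$, Appendix~\ref{app:sharp} gives contrastive models with quadratic losses whose error is arbitrarily close to this bound.

\begin{remark}
The proofs never use the formulas for $\Pos$ and $\Neg$. They apply equally when $L'$ is the exact difference between the contrastive losses with and without $\Ds$, provided $g$ and $L^-$ are defined from that difference. They also show a limitation of \eqref{eq:target}: by Step~1, the unedited model $\hth$ satisfies the same bound. An advantage of ECIF over making no edit must therefore come from a finer analysis.
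\end{remark}

\section{Application to Local Curvature}
The number $\sigma'_{\min}$ is computed at one point, whereas Assumption~\ref{as:premises}(a) is global. Suppose we know only that the unregularized part of $L^-$ is convex. Lipschitz continuity of the Hessian is then useful, but a Newton step is still unnecessary. We use the standard device of restricting $L^-$ to a line.

\begin{proposition}\label{prop:local}
Let Assumption~\ref{as:convex} hold and let $\|g\|\le G$. Suppose $L^--\frac{\delta}{2}\|\theta\|^2$ is convex with an $M$-Lipschitz Hessian. Then
\[
\Err\le\frac{MG^2}{2\delta a^2}+\frac{a+b}{ab}\,G .
\]
If moreover $MG\le 2a^3b/(a+b)^2$, the first term can be deleted.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:two} still holds, so $\|\Delta_{if}\|\le G/b$ and we may assume $\rho=\|\Delta\|>0$. Put $w=\Delta/\rho$ and $\phi(t)=\langle\nabla L^-(\hth+tw),w\rangle$. Then $\phi(0)=-\langle g,w\rangle$ and $\phi(\rho)=0$. For $t\ge0$ we have $\phi'(t)\ge\max(a-Mt,\delta)$, and so
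\begin{equation}\label{eq:line}
\phi(t)\ge-\langle g,w\rangle+t\,(a-Mt/2).
\end{equation}
{\bf Step 1.} By \eqref{eq:line}, $\phi(G/a)\ge-MG^2/(2a^2)$. Since $\phi'\ge\delta$, its zero satisfies $\rho\le G/a+MG^2/(2\delta a^2)$. Adding $\|\Delta_{if}\|\le G/b$ proves the first claim.

\noindent{\bf Step 2.} Let $c=ab/(a+b)$ and $r=G/c$. The additional condition says that $a-Mr/2\ge c$. Then \eqref{eq:line} gives $\phi(r)\ge0$, so $\rho\le r$. Now \eqref{eq:line} at $t=\rho$ gives $c\rho\le\langle g,w\rangle$, so $\Delta$ lies in the ball \eqref{eq:ball}. So does $\Delta_{if}$, because $c\le b$. Hence $\Err\le G/c$.
\end{proof}

When $L'(\Ds;\cdot)$ is the sum of its single-pair versions and Assumption~\ref{as:lip} holds, we may take $M=C_H^-$ and $G=C'_L|\Ds|$. The second claim then yields \eqref{eq:target} under a condition on its own constants. The example in Appendix~\ref{app:a} shows that the growth as $1/\delta$ in the first claim does occur.

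\section{Conclusion}
The ECIF error bound follows from bounding the retraining displacement and the ECIF displacement separately. This removes the Newton step, the Lipschitz hypotheses and the first term of the bound. Placing both displacements in one ball gives the optimal constant.

\section{Impact Statement}
This work is theoretical. Anyone who relies on \eqref{eq:target} to certify the removal of data should verify Assumption~\ref{as:premises} or the conditions of Proposition~\ref{prop:local}.

\appendix
\section{Examples in Contrastive Learning}\label{app:examples}
All three examples satisfy Assumptions~\ref{as:convex} and~\ref{as:lip}. In each of them, $L'(z;\cdot)$ is even strongly convex for $z\in\Ds$.

\paragraph{Batches with Prescribed Losses.}
Given smooth positive functions $h_1,h_2$ of $\theta$, we construct a batch of two pairs $z_1,z_2$ with $\ell_i=h_i$. Set $s_i=-\log(e^{h_i/2}-1)$. Let the common temperature be $\tau=(1+\sum s_i^2)^{-1/2}$, where the sum is over all pairs of all batches. With $e_1,e_2,e_3$ the standard basis of $\mathbb{R}^3$, take the unit vectors
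\[
u_i=e_i,\qquad v_i=\tau s_i\,e_i+\sqrt{1-\tau^2s_i^2}\;e_3\qquad(i=1,2).
\]
Then $S=\operatorname{diag}(s_1,s_2)$ and $\ell_i=2\log(1+e^{-s_i})=h_i$. The negative term of $z_1$ is $2(1+e^{s_2})=\psi(h_2)$, where $\psi(h)=1+\coth(h/4)$. Consequently
\[
L'(z_1)=h_1+\psi(h_2),\qquad L'(z_2)=h_2+\psi(h_1),\qquad L'(\{z_1,z_2\})=\LB=h_1+h_2 .
\]
The function $\psi$ is strictly convex, with $\psi'(h)=-1/(4\sinh^2(h/4))$. For $h_0=4\operatorname{arsinh}(1/2)<2$ we have $\psi'(h_0)=-1$, and $|\psi'|\le1$ on $[h_0,\infty)$.

\paragraph{Two-Batch Models.}
Let $p,q\ge2$ be smooth convex functions with $\nabla p(0)=-\nabla q(0)$. Take two batches, with $(h_1,h_2)=(p,2)$ and $(q,2)$, and remove the first pair of the second batch. Up to additive constants,
\[
\LT=p+q+\tfrac{\delta}{2}\|\theta\|^2,\qquad L'(\Ds)=q,\qquad L^-=p+\tfrac{\delta}{2}\|\theta\|^2 .
\]
Hence $\hth=0$ and $g=\nabla q(0)$. Since $|\psi'|\le1$ on $[2,\infty)$, we have $C'_L=\|g\|$, so Assumption~\ref{as:premises}(b) holds with equality.

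\subsection{Optimality of the Constant}\label{app:sharp}
Fix $\delta,G>0$ and $0<\sigma'<\sigma$. For $K\ge\sigma-\sigma'$, take the two-batch model on $\mathbb{R}^2$ with
\[
p=2+\frac{\sigma'}{2}\Bigl(\theta_1-\frac{G}{\sigma'}\Bigr)^2+\frac{\sigma'}{2}\theta_2^2,\qquad
q=2+\frac{K}{2}\Bigl(\theta_1+\frac{G}{K}\Bigr)^2+\frac{\sigma-\sigma'}{2}\theta_2^2 .
\]
All assumptions hold, with $g=(G,0)$, $\sigma'_{\min}=\sigma'$ and $\sigma_{\min}=\sigma$. The error is
\[
\Err=\frac{G}{\sigma'+\delta}-\frac{G}{\sigma'+\delta+K},
\]
which tends to the bound of Proposition~\ref{prop:sharp} as $K\to\infty$.

\subsection{Failure without the Curvature Premise}\label{app:a}
Take the two-batch model on $\mathbb{R}$ with
\[
p=2+\sqrt{1+\theta^2}+\frac{\delta}{2}\Bigl(\theta-\frac{2}{\delta}\Bigr)^2,\qquad q=2+(\theta+1)^2 .
\]
Here $g=C'_L=2$, $a=1+2\delta$ and $H=b=3+2\delta$. Since $|p'''|=3|\theta|(1+\theta^2)^{-5/2}\le1$, we may take $C_H=C'_H=1$, so that $C_H^-=3$. The right side of \eqref{eq:target} is then less than $6+8/3=26/3$ for every $\delta>0$. On the other hand,
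\[
(L^-)'(\theta)=\frac{\theta}{\sqrt{1+\theta^2}}+2\delta\theta-2<2\delta\theta-1 .
\]
Thus $\Delta>1/(2\delta)$, while $\Delta_{if}<2/3$. For $\delta\le1/20$ we obtain $\Err>28/3$. So \eqref{eq:target} fails without Assumption~\ref{as:premises}(a), even though the unregularized part of $L^-$ is convex.

\subsection{Failure without the Gradient Premise}\label{app:b}
Let $\delta=2$ and $0<\epsilon\le1$. Take one batch with
\[
h_1=h_2=h=h_0+\epsilon^2+\tfrac12(\theta-2\epsilon)^2,\qquad\theta\in\mathbb{R},
\]
and remove both pairs. Then $\LT=2h+\theta^2$ and $L^-=\theta^2$. Hence $a=2$, $H=b=4$, and Assumption~\ref{as:premises}(a) holds. We have $\hth=\epsilon$ and $g=-2\epsilon$, so $\Delta=-\epsilon$, $\Delta_{if}=-\epsilon/2$ and $\Err=\epsilon/2$.

Each single-pair loss equals $f=h+\psi(h)$, and
\[
f''=1+\psi'(h)+\psi''(h)\,h'^2\ge1+\psi'(h_0+\epsilon^2)>0,\qquad
f'''=3\psi''(h)\,h'+\psi'''(h)\,h'^3 .
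\]
Now $h'^2\le2h$, and $\psi'',\psi'''$ are continuous and decay exponentially on $[h_0,\infty)$. So $f'''$ is bounded uniformly in $\theta$ and $\epsilon$, and Assumption~\ref{as:lip} holds with constants independent of $\epsilon$. Finally, since $\psi'(h_0)=-1$,
\[
C'_L=\epsilon\,\bigl(1+\psi'(h_0+\tfrac32\epsilon^2)\bigr)=O(\epsilon^3).
\]
The right side of \eqref{eq:target} is therefore $O(\epsilon^3)$, which is less than $\epsilon/2$ for small $\epsilon$. So \eqref{eq:target} fails without Assumption~\ref{as:premises}(b).

\end{document}
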